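# Exact Sampling of Spectrally Independent Distributions in $n^{\varepsilon}$ Rounds with Polynomial Drafting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from a distribution on $n$ coordinates that is accessed through its conditional marginals, as in masked diffusion and any-order autoregressive models. The cost is the number of sequential rounds of queries. The best known bound is $\tilde O(\sqrt n)$, even for spectrally independent distributions, and faster general reductions have required a stronger oracle. We show that for every fixed $\varepsilon>0$, every $O(1)$-spectrally independent distribution can be sampled exactly in $O(n^{\varepsilon})$ expected rounds, with polynomially many queries and polynomial computation. With $n^{O(\log n)}$ queries per round, $O(\log^3 n)$ rounds suffice and $\Omega(\log n/\log\log n)$ are necessary. We allow hard constraints and assume nothing about an interaction graph, the size of the marginals, or external fields. The main tool is a structure theorem: under spectral independence, every conditional expectation given a small random fraction of the coordinates is close to a low-degree polynomial.

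## 1 Introduction

Masked diffusion and any-order autoregressive models describe a distribution through its conditional marginals [1, 2]. Given a partial assignment, the model returns the law of each remaining coordinate. Revealing one coordinate at a time gives an exact sample after $n$ sequential calls, as in the classical reduction from sampling to counting [3]. Many calls can be made at once, so it is natural to ask how many *rounds* of calls are needed. Three results frame the question.

- **Arbitrary distributions.** With polynomially many queries per round, $\tilde O(\sqrt n)$ rounds suffice [4], and $\tilde\Omega(n^{1/3})$ are necessary in the worst case [5].
- **Weakly dependent distributions.** Anari, Burgess, Tian and Vuong [6] asked which distributions admit a faster reduction. For entropically independent distributions they obtained the exponent $1/2+c$, for any $c>0$.
- **A stronger oracle.** Polylogarithmically many rounds suffice if one can query the distribution under arbitrary external fields, and its covariance stays bounded under all of them [7, 8]. A masked model does not answer such queries.

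So for the oracle that masked models provide, the standard notions of weak dependence were not known to give any advantage over the worst case. The known obstacle is a birthday effect [6]. If the coordinates form $n/2$ pairs of equal bits, then a random batch of more than about $\sqrt n$ independently drawn coordinates is already inconsistent.

We remove this barrier for all spectrally independent distributions [9]. The class includes the hardcore model in the uniqueness regime [9], uniform bases of matroids [10], symmetric and nonsymmetric determinantal point processes with positive semidefinite kernels [11], and high-temperature spin glasses [12]. It also includes every distribution whose conditionals are entropically independent [13].

**Our approach and contributions.** We query all steps of the sequential sampler at once, giving each step provisional values for its predecessors. The provisional values come from a polynomial model that is fitted in a single round. Our contributions are as follows.

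- We give a sampler that is exact for every distribution and has one parameter, a degree $d$.
- Under $C$-spectral independence on $[q]^n$, it takes $O\big(Cd^2(n^3q)^{1/(d+1)}\log n\big)$ expected rounds of at most $(nq)^{2d}$ queries. For constant $C$ and polynomial $q$, this is $O(n^\varepsilon)$ rounds of polynomial size, or $O(\log^3 n)$ rounds of quasi-polynomial size.
- We prove a dimension-free low-degree approximation theorem. Spectral independence is a condition on pairwise correlations, and we show that it controls interactions of every order.
- We prove that $\Omega(\log n/\log\log n)$ rounds of quasi-polynomial size are necessary, already for $C=2$.

Our bounds count rounds of an exact oracle, the measure used in the lower bound of [5]. The computation between rounds takes $(nq)^{O(d)}$ arithmetic operations and is partly sequential. We do not claim a bound on PRAM depth.

### 1.1 Related Works

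**Approaches based on conditional marginals.** The sampler of [6] proposes a batch from a product distribution and corrects it by rejection. Anari, Gao and Rubinstein [5] obtained $\tilde O(n^{2/3})$ rounds for all distributions, and autospeculation [4] improved this to $\tilde O(\sqrt n)$. These algorithms also have low PRAM depth. Unmasking schedules can be analyzed through total correlation and dual total correlation [14], but both quantities are linear in $n$ in the example of equal pairs. Our verification step is the speculative sampling rule of [15, 16]. The idea of building the draft from the oracle itself appears in [4].

**Approaches based on other forms of access.** The reductions of [7, 8] simulate stochastic localization and need weighted counting. Glauber dynamics can be parallelized under a Dobrushin-type condition [17], and for Ising models with a given interaction matrix [18].

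**Analysis of weakly dependent measures.** Approximate Fourier decompositions on local spectral expanders were developed in [19, 20], with errors governed by the local expansion. We need an error that can be driven to any inverse polynomial by raising the degree. Our starting point is a Poincaré inequality for birth-and-death dynamics. It comes from the Bochner method of [21, 22], and a form of it for downward closed set families appears in [23]. We include its short proof. Iterating a Poincaré inequality on functions with centered derivatives is standard in higher-order concentration [24].

To our knowledge, the approximation theorem below is new, and no bound of the form $n^{1/2-c}$ was known for general spectrally independent distributions with this oracle.

## 2 Problem statement and background

We use the set formulation of [6]. Let $\Omega$ have $N\ge2$ elements, let $\mu$ be a distribution on its $k$-element subsets, and let $X\sim\mu$. A distribution on $[q]^n$ is the special case $\Omega=[n]\times[q]$ and $k=n$, where a string $x$ is identified with $\{(i,x_i):i\in[n]\}$. We write $S+v$ and $S-v$ for adding and removing an element.

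Put $p(S)=\Pr[S\subseteq X]$, and call $S$ *feasible* if $p(S)>0$. For feasible $S$, let $\mu^S$ be the law of $X\setminus S$ given $S\subseteq X$. Its inclusion probabilities are
$$p_S(T)=\frac{p(S\cup T)}{p(S)}\quad\text{if }T\cap S=\emptyset,\qquad p_S(T)=0\quad\text{otherwise}.$$
We abbreviate $p_S(\{v\})$ to $p_S(v)$. Note that $\sum_v p_S(v)=k-|S|$.

**Definition 1 (Marginal oracle).** On a feasible query $S$, the oracle returns $(p_S(v))_{v\in\Omega}$. On any other query it returns $\bot$. An algorithm of *width* $w$ submits at most $w$ queries per round, chosen using only its own randomness and the answers from earlier rounds.

This oracle and the counting oracle $S\mapsto p(S)$ simulate each other round for round, with a factor of at most $N+1$ in width.

**The sequential sampler.** Start from $S=\emptyset$ and repeatedly add an element drawn from
$$P(v\mid S)=\frac{p_S(v)}{k-|S|}. \tag{1}$$
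A sequence $v_1,\dots,v_k$ of distinct elements is produced with probability $p(\{v_1,\dots,v_k\})/k!$. The output is therefore a sample from $\mu$, listed in uniformly random order.

**Definition 2 (Polynomials).** Let $\chi_T(S)=\mathbf 1\{T\subseteq S\}$. A *polynomial of degree at most $d$* is a linear combination of the functions $\chi_T$ with $|T|\le d$.

**Definition 3 (Thinning).** For $\alpha\in(0,1)$, the *$\alpha$-thinning* of $X$ is the set $Z$ obtained by keeping each element of $X$ independently with probability $\alpha$.

For strings, thinning masks each coordinate independently with probability $1-\alpha$.

## 3 The Polynomial Drafting Algorithm

**Algorithm overview.** The algorithm works in phases of two rounds. At the start of a phase it holds a feasible set $S$, and $r=k-|S|$ elements remain.

– *Drafting.* It queries the low-order marginals of $\mu^S$ and fits a polynomial approximation to (1). It then runs this approximation without calling the oracle.

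– *Verification.* It queries all prefixes of the draft at once and keeps the draft up to the first rejection.

Let $U_m$ be the set of the next $m$ elements that the sequential sampler would add to $S$. For $0\le m<r$ and $v\notin S$, let $Q_{m,v}$ minimize
$$\mathbb E\big[(P(v\mid S\cup U_m)-Q(U_m))^2\big] \tag{2}$$
over polynomials $Q$ of degree at most $d$ on subsets of $\Omega\setminus S$.

We cannot yet sample $U_m$, but we can solve (2) exactly. Only the features $\chi_T$ with $|T|\le\min(d,m)$ matter. Write $(m)_t=m(m-1)\cdots(m-t+1)$. Since the sequential sampler lists its output in random order, the entries of the normal equations are
$$\mathbb E[\chi_T(U_m)\chi_R(U_m)]=\frac{(m)_{|T\cup R|}}{(r)_{|T\cup R|}}\,p_S(T\cup R),\qquad
\mathbb E[\chi_T(U_m)P(v\mid S\cup U_m)]=\frac{(m)_{|T|}}{(r)_{|T|+1}}\,p_S(T+v). \tag{3}$$
The first expression is read as zero if $|T\cup R|>m$, and the second as zero if $v\in T$. For $d\ge1$, both involve only sets of size at most $2d$. We take the minimum-norm solution.

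For an $m$-element set $U\subseteq\Omega\setminus S$, define the *draft law* on $\Omega\setminus(S\cup U)$ by
$$\hat P_m(v\mid U)\ \propto\ \max\{Q_{m,v}(U),0\}.$$
If all these weights vanish, the draft law is uniform on $\Omega\setminus(S\cup U)$.

**Algorithm 1: Polynomial Drafting**

*Input:* a marginal oracle for $\mu$ and a degree $d\ge1$.

1. Set $S\leftarrow\emptyset$.
2. While $r:=k-|S|>0$, repeat Lines 3–8.
3. **(Oracle round.)** Query $S\cup T$ for all $T\subseteq\Omega\setminus S$ with $|T|\le 2d-1$.
4. Compute all $Q_{m,v}$ from (3).
5. Set $\hat U_0=\emptyset$. For $m=0,\dots,r-1$, draw $\hat v_{m+1}\sim\hat P_m(\cdot\mid\hat U_m)$ and set $\hat U_{m+1}=\hat U_m+\hat v_{m+1}$.
6. **(Oracle round.)** Query $S\cup\hat U_m$ for all $0\le m<r$.
7. For $m=0,\dots,r-1$, stopping at the first rejection, accept $\hat v_{m+1}$ with probability $\min\{1,\,P(\hat v_{m+1}\mid S\cup\hat U_m)/\hat P_m(\hat v_{m+1}\mid\hat U_m)\}$.
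8. If nothing was rejected, set $S\leftarrow S\cup\hat U_r$. If $\hat v_{m+1}$ was rejected, draw $v$ with probability proportional to $\big(P(v\mid S\cup\hat U_m)-\hat P_m(v\mid\hat U_m)\big)_+$ and set $S\leftarrow (S\cup\hat U_m)+v$.
9. Return $S$.

The answers in **Line 3** give $p_S(T)$ for all $|T|\le2d$ by the chain rule, where we stop at the first zero factor. The draft in **Line 5** may become infeasible. In that case **Line 7** rejects at or before the first offending element, so answers to infeasible queries are never used.

**Cost analysis.** Each round has at most $N^{2d}$ queries. Each phase solves at most $kN$ linear systems of dimension at most $(N+1)^d$, which takes $N^{O(d)}$ arithmetic operations.

**Connection with speculative decoding.** Lines 7–8 are the rule of [15, 16], with the polynomials acting as the draft model. The quality of the draft therefore affects only the running time. The following theorem is proved in Appendix A.

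**Theorem 1.** *For every $\mu$ and every $d\ge1$, Algorithm 1 stops after at most $k$ phases, and its output has law exactly $\mu$.*

## 4 Round Guarantee for the Polynomial Drafting Algorithm

To bound the number of phases, we show that a long prefix of each draft is accepted. We make one assumption.

**Assumption 1 ($C$-spectral independence).** There is $C\ge1$ such that, for every feasible $S$ and every $a\in\mathbb R^\Omega$,
$$\operatorname{Var}_{X'\sim\mu^S}\Big(\sum_{v\in X'}a_v\Big)\le C\sum_v p_S(v)\,a_v^2 .$$

On $[q]^n$, this says that $\operatorname{Var}\sum_i f_i(x_i)\le C\sum_i\operatorname{Var}f_i(x_i)$ for all functions $f_i$, under every feasible partial assignment. It is the usual bound of $C-1$ on the top eigenvalue of the influence matrix. Every $\mu^S$ inherits the assumption.

**Theorem 2.** *Suppose Assumption 1 holds. Let $j=d+1$ and*
$$G=1+16\,Cj^2\,(32k^2N)^{1/j}\ln k .$$
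*Then Algorithm 1 uses at most $4G$ rounds in expectation, and $O(G+\log(1/\delta))$ rounds with probability at least $1-\delta$. In particular, for distributions on $[q]^n$ with $q\le\operatorname{poly}(n)$:*

1. *for every fixed $\varepsilon>0$, exact sampling takes $O(Cn^\varepsilon)$ expected rounds, with $n^{O(1/\varepsilon)}$ queries and arithmetic operations;*
2. *exact sampling takes $O(C\log^3 n)$ expected rounds, with $n^{O(\log n)}$ queries and arithmetic operations.*

Thus the exponent of the round complexity can be made arbitrarily small at polynomial width. By [5], this is impossible for general distributions. The algorithm does not need to know $C$. The theorem rests on the following structural result.

**Theorem 3.** *Suppose Assumption 1 holds, and let $Z$ be the $\alpha$-thinning of $X$, where $0<\alpha\le 1/(2C)$. For every function $\varphi$ and every integer $j\ge1$, there is a polynomial $Q$ of degree at most $j-1$ such that*
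$$\mathbb E\Big[\big(\mathbb E[\varphi(X)\mid Z]-Q(Z)\big)^2\Big]\le (16C\alpha)^j\,(j!)^2\,\operatorname{Var}\varphi(X).$$

**Remark 1.** The bound in Theorem 3 does not involve $k$, $N$ or the smallest marginal. The power $\alpha^j$ is optimal. For the uniform measure on $\{\pm1\}^n$ and $\varphi=x_1\cdots x_j$, the conditional expectation has squared norm $\alpha^j$ and is orthogonal to all polynomials of degree below $j$.

**Remark 2.** Theorem 2 is linear in $C$. At polynomial width it improves on $\sqrt n$ rounds whenever $C\le n^{1/2-c}$ for a constant $c>0$.

**Sketch of Proof.** The thinned measure satisfies a dimension-free Poincaré inequality, and so do the thinnings of all $\mu^S$. Applying these inequalities $j$ times bounds the distance from any function to the polynomials of degree below $j$ by its $j$th discrete derivatives.

The main step is to bound these derivatives for a conditional expectation. They involve ratios of inclusion probabilities that can be arbitrarily large, so we argue by duality. The sum of their squares equals the correlation of $\varphi$ with an explicit polynomial of degree $j$. All lower derivatives of that polynomial have mean zero under the corresponding conditional measures, so the same Poincaré inequalities bound its norm.

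For Theorem 2, we take $\varphi(X)=\mathbf 1\{v\in X\}$. This shows that each draft step in a long prefix is within $1/(2k)$ of the true step in expected total variation. Full proofs are in Appendix B.

## 5 A Lower Bound on the Number of Rounds

Spectral independence does not allow a constant number of rounds, even with unlimited computation.

**Theorem 4.** *Let $n$ be sufficiently large and let $w\ge1$. Put $K=8\lceil\ln^2(nw)\rceil$ and $L=\lfloor \ln n/(2\ln K)\rfloor$. For every randomized algorithm of width $w$ that uses fewer than $L$ rounds, there is a distribution $\mu$ on $\{0,1\}^n$ satisfying Assumption 1 with $C=2$ such that the output lies in the support of $\mu$ with probability at most $1/10$.*

For quasi-polynomial $w$ we have $L=\Omega(\log n/\log\log n)$. Truncating an exact sampler after $L-1$ rounds shows that it needs at least $0.9L$ expected rounds on some instance. Together with Theorem 2, this places the round complexity of the class at width $n^{\Theta(\log n)}$ between $\log n/\log\log n$ and $\log^3 n$.

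The construction hides parity constraints at geometrically separated scales. It follows the random partition arguments of [25, 5], with one constraint per cell to keep $C$ bounded. The proof is in Appendix C.

## 6 Conclusion

Spectral independence alone gives exact sampling from conditional marginals in $n^\varepsilon$ rounds of polynomial width, and in polylogarithmically many rounds of quasi-polynomial width. The reason is that low-order marginals nearly determine the law of a large random set of coordinates. It remains open whether polylogarithmically many rounds are possible at polynomial width, and whether the drafting step can be carried out in comparably low depth.

## A Missing Proof from Section 3

*Proof of Theorem 1.* The decision on $\hat v_{m+1}$ does not depend on later draft elements, and all elements after the first rejection are discarded. So the law of the committed elements is unchanged if each draft element is drawn only when Line 7 reaches it.

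In this version, condition on the entire past just before a draft element is drawn. Let $S'=S\cup\hat U_m$ be the set committed so far, and assume inductively that it is feasible. Write $P=P(\cdot\mid S')$ and $\hat P=\hat P_m(\cdot\mid\hat U_m)$.

An element $v$ is drafted and accepted with probability $\min\{P(v),\hat P(v)\}$. A rejection has probability $d_{\rm TV}(P,\hat P)=\sum_v(P(v)-\hat P(v))_+$. Hence the next committed element equals $v$ with probability
$$\min\{P(v),\hat P(v)\}+(P(v)-\hat P(v))_+=P(v).$$
The committed set therefore stays feasible and evolves exactly as in the sequential sampler. Every phase commits at least one element. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Theorem 2

Set
$$\eta=\frac1{32k^2N},\qquad \alpha_*=\frac{\eta^{1/j}}{16Cj^2}.$$
Then $\alpha_*\le1/(2C)$, $(16C\alpha_*)^j(j!)^2\le\eta$, and $G=1+\ln k/\alpha_*$. Fix a phase that starts from $S$, and let $r=k-|S|$.

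**Step 1: the regression error.** Let $1\le m<\alpha_*r$ and $v\notin S$. Apply Theorem 3 to $\mu^S$, with thinning rate $m/r$ and $\varphi(X')=\mathbf 1\{v\in X'\}$. Here $\operatorname{Var}\varphi\le p_S(v)$ and
$$\mathbb E[\varphi\mid Z]=p_{S\cup Z}(v)+\chi_{\{v\}}(Z).$$
The last term has degree $1\le d$. So some polynomial of degree at most $d$ approximates $p_{S\cup Z}(v)$ with mean squared error at most $\eta\,p_S(v)$.

Conditioned on $|Z|=m$, the set $Z$ has the law of $U_m$. This event has probability at least $1/(r+1)$, because $m$ is a mode of $\mathrm{Bin}(r,m/r)$. Dividing the polynomial by $r-m\ge r/2$ and using the optimality of $Q_{m,v}$, we get
$$\mathbb E\big[(P(v\mid S\cup U_m)-Q_{m,v}(U_m))^2\big]\le\frac{(r+1)\,\eta\,p_S(v)}{(r-m)^2}\le\frac{8\eta\,p_S(v)}{r}.$$
For $m=0$ the error is zero.

Let $e_m(U)=\sum_{v\notin S}|P(v\mid S\cup U)-Q_{m,v}(U)|$. By Cauchy–Schwarz and $\sum_vp_S(v)=r$,
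$$\mathbb E\,e_m(U_m)\le\sum_v\sqrt{8\eta\,p_S(v)/r}\le\sqrt{8\eta N}=\frac1{2k}\qquad(0\le m<\alpha_*r). \tag{4}$$

**Step 2: from regression to the draft law.** Fix $U$ in the support of $U_m$ and write $P=P(\cdot\mid S\cup U)$. Let $y$ be the vector of unnormalized draft weights, extended by zero on $S\cup U$. Since $P$ is nonnegative and vanishes on $S\cup U$, we have $\|y-P\|_1\le e_m(U)$.

If $y\ne0$, normalizing moves $y$ by $|\|y\|_1-1|\le e_m(U)$ in $\ell_1$ norm. If $y=0$, then $e_m(U)\ge1$. In both cases
$$d_{\rm TV}\big(P,\hat P_m(\cdot\mid U)\big)\le e_m(U). \tag{5}$$

**Step 3: progress in one phase.** The probability of drafting and accepting a given ordered prefix of length $m$ is a product of terms $\min\{P,\hat P\}$. It is at most the probability of that prefix under the sequential sampler. By (4) and (5), for $m<\alpha_*r$ the first rejection occurs at position $m+1$ with probability at most $1/(2k)$.

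There are $\lceil\alpha_*r\rceil\le k$ such positions. So, given the past, the phase commits at least $\alpha_*r$ elements with probability at least $1/2$. Call such a phase *good*.

**Step 4: the number of phases.** After $s$ good phases we have $r\le ke^{-\alpha_*s}$, which is below $1$ for $s=\lfloor G\rfloor$. The number of phases is thus stochastically dominated by the number of fair coin tosses needed to see $\lfloor G\rfloor$ heads. Its mean is at most $2G$. By Hoeffding's inequality, it exceeds an integer $t\ge4G$ with probability at most $e^{-t/8}$. Each phase uses two rounds, which gives both bounds.

For item 1, choose $d=O(1/\varepsilon)$ with $(n^3q)^{1/(d+1)}\le n^{\varepsilon/2}$. For item 2, choose $d=\lceil\ln N\rceil$, so that $(k^2N)^{1/j}\le e^3$. ∎

### B.2 Proof of Theorem 3

Fix a thinning rate $\alpha$ and put $\lambda=\alpha/(1-\alpha)$. Let $\pi$ be the law of the $\alpha$-thinning of $\mu$. For feasible $T$, let $\pi^T$ be the law of the $\alpha$-thinning of $\mu^T$. Since $|X|=k$,
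$$\pi(S)=\alpha^{|S|}(1-\alpha)^{k-|S|}p(S).$$
Consequently, for disjoint $S,T$ with $S\cup T$ feasible,
$$\alpha^{|T|}p(T)\,\pi^T(S)=\pi(S\cup T)=\lambda^{|T|}p_S(T)\,\pi(S). \tag{6}$$

For a function $f$ on feasible sets, define the discrete derivative
$$D_Tf(S)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}f(S\cup R),\qquad S\in\operatorname{supp}\pi^T .$$
We write $D_u$ for $D_{\{u\}}$. For $u\notin T$ we have $D_uD_Tf=D_{T+u}f$. Also,
$$D_T\chi_R=\chi_{R\setminus T}\ \text{ if }T\subseteq R,\qquad D_T\chi_R=0\ \text{ otherwise}. \tag{7}$$

All sums below omit terms involving infeasible sets. Define
$$I_i(f)=\sum_{|T|=i}\alpha^ip(T)\,\mathbb E_{\pi^T}\big[(D_Tf)^2\big],$$
so that $I_0(f)=\mathbb E_\pi f^2$. Call $f$ *$j$-centered* if $\mathbb E_{\pi^T}[D_Tf]=0$ for every feasible $T$ with $|T|<j$. Both notions depend on the thinning rate.

We use three lemmas, each under Assumption 1. They are proved in Appendices B.3–B.5.

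**Lemma 1 (Poincaré inequality; cf. [21–23]).** *If $\alpha\le1/(2C)$, then $\operatorname{Var}_\pi f\le2I_1(f)$ for every $f$.*

**Lemma 2.** *Let $\alpha\le1/(2C)$ and $j\ge1$.*

*(a) If $f$ is $j$-centered, then $\mathbb E_\pi f^2\le2^jj!\,I_j(f)$.*

*(b) For every $f$ there is a polynomial $Q$ of degree below $j$ such that $f-Q$ is $j$-centered.*

**Lemma 3.** *Let $g(R)=\mathbb E[\varphi(X)\mid R\subseteq X]$ for feasible $R$. For every $j\ge1$,*
$$\sum_{|T|=j}p(T)\,\big(D_Tg(\emptyset)\big)^2\le(4C)^jj!\,\operatorname{Var}\varphi(X).$$

We have $\Pr[Z=S\mid X]=\alpha^{|S|}(1-\alpha)^{k-|S|}\mathbf 1\{S\subseteq X\}$. So the law of $X$ given $Z=S$ is its law given $S\subseteq X$. In particular, $\mathbb E[\varphi(X)\mid Z]=g(Z)$.

Apply Lemma 3 to $\mu^S$ and the function $\varphi(S\cup\cdot)$. For every feasible $S$, this gives
$$\sum_{|T|=j}p_S(T)\big(D_Tg(S)\big)^2\le(4C)^jj!\,\operatorname{Var}(\varphi(X)\mid Z=S).$$
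By (6) and the law of total variance,
$$I_j(g)=\lambda^j\sum_S\pi(S)\sum_{|T|=j}p_S(T)\big(D_Tg(S)\big)^2\le(4C\lambda)^jj!\,\operatorname{Var}\varphi(X).$$

Choose $Q$ by Lemma 2(b) so that $g-Q$ is $j$-centered. By (7), $I_j(g-Q)=I_j(g)$. Lemma 2(a) now gives
$$\mathbb E_\pi(g-Q)^2\le(8C\lambda)^j(j!)^2\operatorname{Var}\varphi(X).$$
Since $\alpha\le1/2$, we have $\lambda\le2\alpha$, and the theorem follows. ∎

### B.3 Proof of Lemma 1

Consider the continuous-time chain on feasible sets that removes each element at rate $1$ and adds $v$ at rate $\lambda p_S(v)$. It is irreducible, since every state communicates with $\emptyset$. By (6) it is reversible for $\pi$.

Put $h_v(S)=D_vf(S)$ when $p_S(v)>0$, and $h_v(S)=0$ otherwise. The generator $\mathcal L$ satisfies $-\mathcal Lf=A-B$, where
$$A(S)=\sum_{u\in S}h_u(S-u),\qquad B(S)=\lambda\sum_vp_S(v)h_v(S).$$
Below, $Z\sim\pi$. By (6), the Dirichlet form is
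$$\mathcal E:=-\mathbb E[f\,\mathcal Lf]=\mathbb E\sum_{u\in Z}h_u(Z-u)^2=\lambda\,\mathbb E\sum_vp_Z(v)h_v(Z)^2=I_1(f).$$

Write $p_Z(uv)=p_Z(\{u,v\})$. Applying (6) with $|T|=1$ and $|T|=2$, and summing over ordered pairs, we obtain
$$\begin{aligned}
\mathbb EA^2&=\mathcal E+\lambda^2\,\mathbb E\sum_{u\ne v}p_Z(uv)\,h_u(Z+v)\,h_v(Z+u),\\
2\,\mathbb EAB&=\lambda^2\,\mathbb E\sum_{u\ne v}p_Z(uv)\big[h_u(Z)h_v(Z+u)+h_v(Z)h_u(Z+v)\big],\\
\mathbb EB^2&=\lambda^2\,\mathbb E\Big(\sum_vp_Z(v)h_v(Z)\Big)^2 .
\end{aligned}$$

Abbreviate $h_u=h_u(Z)$ and $s_{uv}=D_{\{u,v\}}f(Z)$. Then $h_u(Z+v)=h_u+s_{uv}$ and $h_v(Z+u)=h_v+s_{uv}$. Moreover,
$$(h_u+s_{uv})(h_v+s_{uv})-h_u(h_v+s_{uv})-h_v(h_u+s_{uv})=s_{uv}^2-h_uh_v .$$
Dropping the nonnegative terms $s_{uv}^2$ gives
$$\mathbb E(\mathcal Lf)^2\ge\mathcal E-\lambda^2\,\mathbb E\Big[\sum_{u\ne v}p_Z(uv)h_uh_v-\Big(\sum_vp_Z(v)h_v\Big)^2\Big].$$
For fixed $Z$, the bracket equals
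$$\operatorname{Var}_{X'\sim\mu^Z}\Big(\sum_{v\in X'}h_v\Big)-\sum_vp_Z(v)h_v^2,$$
which is at most $(C-1)\sum_vp_Z(v)h_v^2$ by Assumption 1. Since $\lambda\le1/(2C-1)$,
$$\mathbb E(\mathcal Lf)^2\ge\big(1-\lambda(C-1)\big)\mathcal E\ge\mathcal E/2 .$$

For an eigenfunction of $-\mathcal L$ with eigenvalue $\gamma>0$, this reads $\gamma^2\ge\gamma/2$. The spectral gap is therefore at least $1/2$, which is the claim. ∎

### B.4 Proof of Lemma 2

(a) Let $T$ be feasible with $|T|=i<j$. The measure $\mu^T$ satisfies Assumption 1, and $D_Tf$ has mean zero under $\pi^T$. Lemma 1 applied to $\mu^T$ gives
$$\mathbb E_{\pi^T}(D_Tf)^2\le2\sum_u\alpha\,p_T(u)\,\mathbb E_{\pi^{T+u}}(D_{T+u}f)^2 .$$
If $|T|=k$, both sides are zero.

Multiply by $\alpha^ip(T)$ and sum over $T$. We have $p(T)p_T(u)=p(T+u)$, and each set of size $i+1$ arises $i+1$ times. Hence $I_i(f)\le2(i+1)I_{i+1}(f)$. Chaining these bounds for $i=0,\dots,j-1$ proves (a).

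(b) Write $Q=\sum_Rc_R\chi_R$, summing over feasible $R$ with $|R|<j$. We need
$$\sum_Rc_R\,\mathbb E_{\pi^T}[D_T\chi_R]=\mathbb E_{\pi^T}[D_Tf]\qquad\text{for all feasible }T\text{ with }|T|<j .$$
By (7), the coefficient of $c_R$ is zero unless $T\subseteq R$, and it is $1$ when $T=R$. When the sets are ordered by size, this square system is triangular with unit diagonal. It therefore has a solution. ∎

### B.5 Proof of Lemma 3

For feasible $T$ of size $j$, put $a_T=D_Tg(\emptyset)$. Let $\Lambda=\sum_Tp(T)a_T^2$ be the quantity to bound. In this proof the thinning rate is $\beta=1/(2C)$. Let $Y$ be the $\beta$-thinning of $X$, and take $\pi^T$, $I_j$ and centering at this rate.

Define the following analogue of an Appell polynomial:
$$\psi=\sum_{|T|=j}a_T\sum_{R\subseteq T}(-1)^{|T\setminus R|}\,\frac{p(T)}{\beta^{|R|}\,p(R)}\,\chi_R .$$
Subsets of feasible sets are feasible, so no denominator vanishes.

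*Correlation with $\varphi$.* We have $\mathbb E[\chi_R(Y)\varphi(X)]=\beta^{|R|}p(R)g(R)$. Therefore
$$\mathbb E[\psi(Y)\varphi(X)]=\sum_Ta_T\,p(T)\sum_{R\subseteq T}(-1)^{|T\setminus R|}g(R)=\Lambda . \tag{8}$$

*Centering.* Let $J$ be feasible with $|J|<j$. By (7), $\mathbb E_{\pi^J}[D_J\chi_R]$ equals $\beta^{|R|-|J|}p(R)/p(J)$ if $J\subseteq R$, and is zero otherwise. Thus
$$\mathbb E_{\pi^J}[D_J\psi]=\sum_{T\supseteq J}\frac{a_T\,p(T)}{\beta^{|J|}p(J)}\sum_{J\subseteq R\subseteq T}(-1)^{|T\setminus R|}=0,$$
because each inner sum vanishes when $J\ne T$. So $\psi$ is $j$-centered, and in particular $\mathbb E\psi(Y)=0$.

*Norm.* For feasible $T$ with $|T|=j$, (7) gives $D_T\psi\equiv\beta^{-j}a_T$. Hence $I_j(\psi)=\beta^{-j}\Lambda$. By Lemma 2(a),
$$\mathbb E\,\psi(Y)^2\le2^jj!\,\beta^{-j}\Lambda=(4C)^jj!\,\Lambda . \tag{9}$$

Since $\psi(Y)$ has mean zero, (8), (9) and Cauchy–Schwarz give
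$$\Lambda^2\le\mathbb E\,\psi(Y)^2\cdot\operatorname{Var}\varphi(X)\le(4C)^jj!\,\Lambda\,\operatorname{Var}\varphi(X).$$
If $\Lambda=0$ there is nothing to prove. Otherwise, divide by $\Lambda$. ∎

## C Missing Proof from Section 5

*Proof of Theorem 4.* We may assume $L\ge1$. Note that $L\le\ln n$ and $K^L\le\sqrt n$.

**The instance.** For $\ell=1,\dots,L$, level $\ell$ has $M_\ell=K^{L+1-\ell}$ cells. There are at most $2\sqrt n$ cells in total. Each coordinate independently chooses a uniform level and then a uniform cell of that level. Each cell receives an independent uniform bit.

Let $\mu_\ell$ be uniform on the strings in which every nonempty cell of level at most $\ell$ has parity equal to its bit. The target is $\mu=\mu_L$.

Under any feasible partial assignment, the cells remain independent. Two free coordinates are independent unless they are the only two free coordinates of a common cell. So each coordinate is correlated with at most one other, and Assumption 1 holds with $C=2$.

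Let $E$ be the event that all cells are nonempty. Each coordinate chooses a given cell with probability at least $1/(L\sqrt n)$, so
$$\Pr[E^c]\le2\sqrt n\,e^{-\sqrt n/L}.$$

**A hybrid execution.** Fix the algorithm's randomness, and answer its $\ell$th round with the oracle of $\mu_\ell$. Let $\mathcal F_\ell$ record the contents and the bits of all cells of level at most $\ell$. In this execution, the queries of round $\ell$ are determined by $\mathcal F_{\ell-1}$, and the output is determined by $\mathcal F_{L-1}$.

Fix $\ell<L$ and condition on $\mathcal F_{\ell-1}$. This determines the set $H$ of coordinates of level at least $\ell$. Their choices remain independent, with levels uniform on $\{\ell,\dots,L\}$. The bits at these levels remain uniform and independent of those choices.

Consider one query of round $\ell$. We may assume it is a partial assignment, since otherwise both oracles return $\bot$. Suppose it leaves $u$ coordinates of $H$ free.

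- *Case $u\le M_\ell/2$.* On $E$, at least $M_\ell/2\ge K/2$ cells of level $\ell$ are nonempty and fully assigned. The probability that $E$ holds and all their parities are correct is at most $2^{-K/2}$. If one parity is wrong, the oracles of $\mu_\ell$ and $\mu$ both return $\bot$.

- *Case $u>M_\ell/2$.* Fix two disjoint groups of $M_\ell/4$ free coordinates in $H$. A given cell of level above $\ell$ misses a given group with probability at most
$$\Big(1-\frac1{LM_{\ell+1}}\Big)^{M_\ell/4}\le e^{-K/(4L)}.$$
Except with probability $4\sqrt n\,e^{-K/(4L)}$, every such cell therefore has at least two free coordinates. Its constraint is then satisfiable and leaves each of its free coordinates uniform. So the two oracles give the same answer.

By the choice of $K$, both $2^{-K/2}$ and $e^{-K/(4L)}$ are at most $(nw)^{-2}$. There are fewer than $Lw$ queries. Hence the probability that $E$ holds and the hybrid execution differs from the real one is at most $4L\,n^{-3/2}$.

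**The output.** The $K$ bits of level $L$ are independent of $\mathcal F_{L-1}$ and of all cell choices. So the probability that $E$ holds and the hybrid output satisfies every constraint of level $L$ is at most $2^{-K}$.

Altogether, the real output lies in the support of $\mu$ with probability at most
$$2\sqrt n\,e^{-\sqrt n/L}+4L\,n^{-3/2}+2^{-K}\le\frac1{10}$$
for large $n$. The bound remains valid after averaging over the algorithm's randomness. It is an average over instances, so it holds for some fixed $\mu$. ∎
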